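# Proximal Synthetic Controls without Bridge Functions: Sharp Identification from Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal synthetic control methods impute a treated unit's untreated outcomes through confounding bridge functions. These functions need not exist, and the identifying formulas use only the distribution of the data in a single period. We determine what the whole time series identifies when idiosyncratic errors are unpredictable given the latent confounder, which may itself react to past outcomes. For any stationary data, any latent state space and any set of single-period assumptions, the sharp identified set for the average treatment effect for the treated unit is that of a cross-sectional study in which the one-step forecast of the outcomes is a measured covariate. A bound $\kappa$ on the entropy of the confounder's innovations adds exactly one inequality before treatment and one after. At $\kappa=0$, one binary donor can identify the effect without a bridge function. If the outcome regression and the likelihood ratio have Hölder exponents $\alpha,\beta\le1$, the largest identified set has width of exact order $\kappa^{(\alpha+\beta)/(2+\beta)}$. With two proxies, the entropy bound need not be assumed. We also construct a finite-sample confidence interval that is valid for every confounder process and every data-dependent treatment time. Under a balance condition, its length over $T$ periods is of order $T^{-1/2}+\Lambda/T$, where $\Lambda$ is the description length of the latent path. This order cannot be improved.

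## 1 Introduction

### 1.1 Background

Synthetic control (SC) methods estimate the effect of an intervention on one unit from the outcomes of untreated units, called donors (Abadie et al., 2010). Their usual justification is a linear factor model. Shi et al. (2026) relaxed linearity by treating donors as proxies of a time-varying confounder, in the sense of proximal causal inference (Miao et al., 2018; Cui et al., 2024). Qiu et al. (2024) added a weighting approach and showed that the average treatment effect for the treated unit (ATT) is identified if either an outcome or a treatment confounding bridge function exists. Park and Tchetgen Tchetgen (2025) gave a bridge condition involving one group of proxies.

A bridge function must undo the noise in the donors exactly, at every value of the confounder. With discrete donors and a continuous confounder, this is possible only for a finite-dimensional family of outcome models. The identifying formulas also do not change when the periods before or after treatment are shuffled. Persistence, seasonality and trends therefore appear only as obstacles. Qiu et al. (2024) left valid inference under trends open, and noted that their weighting condition can fail when the confounder triggers the treatment.

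Other approaches obtain more information by making further assumptions. Feng (2026) and Deaner et al. (2026) treated nonlinear factor models with a diverging number of proxies. Hu and Shum (2012) and Alexandrovich et al. (2016) used Markov dynamics, with completeness or finitely many states. Gassiat et al. (2020) used serial dependence with additive independent noise. For independent observations, Ghassami et al. (2023) derived bounds from proxies, and Jiang et al. (2023) derived bounds from the marginal entropy of a confounder. These results do not say what a fixed donor pool identifies when the confounder's dynamics are not modeled.

### 1.2 Our contribution

We answer this question exactly. Theorem 1 reduces the time series problem to a cross-sectional one with a single extra covariate, the forecast distribution of the current outcomes. The reduction loses no information, at any stationary law of the data. Theorem 2 shows when bridge functions can be dropped and when they are necessary. Theorem 3 gives the exact order of the identification error between these cases. This order is larger than the product rate that double robustness would suggest.

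We then drop stationarity. Theorem 4 gives a confidence interval whose validity requires no bridge function, overlap or mixing condition, and no restriction on how the treatment time is chosen. The second proxy has a new role here, which is to measure the confounding that the forecast has missed. Theorem 5 shows that the resulting length is optimal in order and that one proxy does not suffice.

Our main assumption beyond those of Qiu et al. (2024) is that the confounder accounts for the serial dependence in the outcomes.

Several ideas come from elsewhere. Recovery of a zero-entropy signal from independent noise goes back to Furstenberg (1967). Our entropy calculation uses directed information (Massey, 1990; Kramer, 1998). Our sharpness proof uses the posterior matching scheme for communication with feedback (Horstein, 1963; Shayevitz and Feder, 2011) to build observationally equivalent confounders. The interval uses a generated-regressor correction (Hahn and Ridder, 2013), bias-aware balancing (Kallus, 2020; Armstrong and Kolesár, 2021), and adaptation by estimating a squared error (Robins and van der Vaart, 2006). Chen (2023) connected SC methods with online learning to obtain regret bounds for linear predictions.

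## 2 Problem setup

We observe periods $t=1,\dots,T$, and treatment starts after period $T_0$. The treated unit has potential outcomes $Y_t(0)$ and $Y_t(1)$, with $|Y_t(0)|\le1$. Its observed outcome $Y_t$ is $Y_t(0)$ for $t\le T_0$ and $Y_t(1)$ afterwards. The vector $D_t$ holds the outcomes of donors that are unaffected by the treatment. The unobserved confounder $U_t$ takes values in an arbitrary standard Borel space.

We call the pre- and post-treatment periods the two *regimes*, index them by $s\in\{-,+\}$, and write $t_-$ and $t_+$ for generic times in each. Let $O_t=(Y_t,D_t)$ before treatment and $O_t=D_t$ after it, and write $O_{<t}$ for the past of $O$.

**Condition 1.** There is a kernel $K$, the same at all times, such that the distribution of $(Y_t(0),D_t)$ given $(U_{\le t},O_{<t})$ is $K(\cdot\mid U_t)$.

This holds in any factor model, linear or not, whose errors are independent and identically distributed over time and independent of the factors. It also allows the errors' distribution to depend on $U_t$, and allows feedback from past outcomes to the confounder. For example, past infections may change current immunity.

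Let $K_s(\cdot\mid u)$ be the distribution of $O_t$ given $U_t=u$ in regime $s$, and let $m(u)=E\{Y_t(0)\mid U_t=u\}$. The ATT is
$$\phi^*=E(Y_{t_+})-\theta,\qquad \theta=E\{m(U_{t_+})\}.$$
We place no restriction on $Y_t(1)$, so the problem is to identify $\theta$.

In Sections 3 and 4 we also assume the following.

**Condition 2.** In each regime, $(U_t,O_t)$ is a segment of a two-sided stationary process satisfying Condition 1.

We write $\pi_s$ for the distribution of $U_t$ in regime $s$, and $r=d\pi_+/d\pi_-$ when this exists. Identification refers to the two laws of the process $(O_t)$. These can be learned from long regimes when they are ergodic.

## 3 Review of identification via bridge functions

Suppose that $D_t$ contains two groups of proxies $W_t$ and $Z_t$, and that $Z_t$ is independent of $(Y_t(0),W_t)$ given $U_t$. An outcome bridge function $h^*$ and a treatment bridge function $q^*$ satisfy
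$$E\{h^*(W_t)\mid U_t\}=m(U_t),\qquad E\{q^*(Z_t)\mid U_t\}=r(U_t).$$
Qiu et al. (2024) showed that
$$\theta=E\{h(W_{t_+})\}+E[q(Z_{t_-})\{Y_{t_-}-h(W_{t_-})\}]\tag{1}$$
if $h=h^*$ or $q=q^*$. Both functions can fail to exist in simple models.

**Example 1.** Let $U_t\in[-1,1]$, and let $N$ conditionally independent donors take values $\pm1$ with mean $U_t$. The conditional mean of any function of the donors is a polynomial in $U_t$ of degree at most $N$. There is thus no outcome bridge function for a logistic $m$, or for $m(u)=u^{N+1}$. The distribution of $D_{t_+}$ reveals only $N$ moments of $\pi_+$, so in general it does not determine $\theta$ even if $m$ is known.

## 4 Sharp identification of ATT via forecasts

We measure the unpredictability of the confounder by its *innovation entropy*,
$$\mathsf h=\sup_j\ \mathsf H\{j(U_0)\mid j(U_{-1}),j(U_{-2}),\dots,\ O_{<0}\},$$
where $\mathsf H$ is Shannon entropy and $j$ ranges over measurable functions with finitely many values. For a categorical confounder, $\mathsf h=\mathsf H(U_0\mid U_{<0},O_{<0})$. In all cases, $\mathsf h$ is at most the entropy rate of $(U_t)$.

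**Condition 3.** In each regime, $\mathsf h\le\kappa$, for a given $\kappa\in[0,\infty]$.

The choice $\kappa=\infty$ imposes nothing, and is the one that covers Gaussian autoregressive factors. Small values describe confounders that rarely change or rarely depart from a pattern. The value $\kappa=0$ covers any function of finitely many cycles with unknown frequencies, as well as confounders determined by past outcomes.

Let $\mathcal M$ be any set of triples $(K,\pi_-,\pi_+)$. It collects the analyst's single-period assumptions, such as conditional independence, smoothness, overlap or the existence of a bridge function. A triple is *compatible* if some processes satisfying Conditions 1–3 have this triple and the observed laws. The sharp identified set $\Theta_\kappa$ consists of the values $\int m\,d\pi_+$ over compatible triples in $\mathcal M$.

Define the *forecast*
$$V_t=\mathrm{pr}(O_t\in\cdot\mid O_{<t}).$$
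This is a random probability distribution, and its law is determined by the observed law. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Theorem 1 (Sharp identification).** *Fix any two stationary laws for $(O_t)$ and any $\kappa\in[0,\infty]$. A triple $(K,\pi_-,\pi_+)$ is compatible if and only if, for each regime $s$, there is a random pair $(U,V)$ such that $U\sim\pi_s$, $V$ has the law of the forecast in that regime, and*
$$E\{K_s(\cdot\mid U)\mid V\}=V,\qquad E\,\mathrm{KL}\{K_s(\cdot\mid U)\,\|\,V\}\le\kappa.\tag{2}$$

The first relation in (2) describes a cross-sectional study with a measured covariate $V$ that is related to the outcomes only through $U$. The second limits the conditional mutual information between $U$ and the outcomes given $V$. Time no longer appears in either.

The main step is sufficiency. Drawing $U_t$ afresh in each period would reproduce the observed law, but could require infinite entropy. We construct a confounder that reuses all the randomness that the outcomes have not yet revealed. Its innovation entropy equals the expected divergence in (2).

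**Remark 1.** Suppose that the outcomes take finitely many values. By Strassen (1965), a pair satisfying the first relation in (2) exists exactly when
$$E f(V_t)\le\int f\{K_s(\cdot\mid u)\}\,\pi_s(du)\quad\text{for all continuous convex }f.$$
The second relation becomes $E\,\mathsf H(V_t)-\int\mathsf H\{K_s(\cdot\mid u)\}\pi_s(du)\le\kappa$. Formulas such as (1) use only linear $f$. The nonlinear convex inequalities, together with this entropy inequality, are everything that the time ordering adds.

We next ask when $\Theta_\kappa$ is a single point. Let $S_t$ be the forecast distribution of the donors, that is, the marginal of $V_t$ for $D_t$. For a categorical confounder, let $\mathcal U(v)$ be the set of states that receive positive weight in some mixture $\sum_u\rho(u)K_+(\cdot\mid u)$ equal to $v$. These are the states that the forecast $v$ does not rule out.

**Theorem 2 (When bridge functions are needed).**

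*(i) Suppose that Conditions 1–3 hold with $\kappa=0$ and that $\pi_+\ll\pi_-$. Then $S_t=K_+(\cdot\mid U_t)$ almost surely in both regimes. If either $m(u)$ or $r(u)$ is a measurable function of $K_+(\cdot\mid u)$, then*
$$\theta=E\{\mu(S_{t_+})\},\qquad \mu(v)=E(Y_{t_-}\mid S_{t_-}=v).\tag{3}$$

*(ii) Suppose that $U_t$ and $D_t$ take finitely many values, and that $\mathcal M$ fixes $K$ and leaves $\pi_-,\pi_+$ free. Suppose that $\Theta_{\kappa_0}$ is nonempty and $\kappa>\kappa_0$. Then $\Theta_\kappa$ is a single point if and only if, for almost every value $v$ of $V_{t_+}$, some function $h_v$ satisfies*
$$E\{h_v(D_t)\mid U_t=u\}=m(u)\quad\text{for all }u\in\mathcal U(v).$$

A bridge function requires $m$ or $r$ to be a *linear* functional of the donors' conditional distribution. Part (i) allows any measurable functional and remains doubly robust. In Example 1, (3) holds for every $m$, even with $N=1$.

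Part (ii) shows that an entropy bound with any slack cannot replace a bridge function, even when $K$ is known. The bridge function may, however, change with the forecast, and it need only be correct on $\mathcal U(v)$. For each $\kappa>0$ there is an independent sequence $(U_t)$ with full support and entropy below $\kappa$. Hence identification at all observed laws, for any $\kappa>0$, requires an ordinary outcome bridge function.

To quantify the loss when no bridge function exists, let $W_t$ and $Z_t$ be subvectors of $D_t$, rescaled to lie in the unit ball $\mathbb B$ of $\mathbb R^d$. Let $X_t=E(W_t\mid U_t)$ be the noise-free version of $W_t$. From now on, $m$ and $r$ are written as functions of $X_t$.

**Condition 4.** Both $m$ and $r$ depend on $U_t$ only through $X_t$. They are restrictions of functions on $\mathbb R^d$ with Hölder norms at most $L$ and exponents $\alpha$ and $\beta$, respectively. Here $L\ge2$, and either $\alpha,\beta\in(0,1]$, or $\alpha\in(1,2]$ and $\beta=1$.

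An exponent $\alpha\in(1,2]$ means that the gradient is bounded and Hölder with exponent $\alpha-1$.

**Condition 5.** Given $U_t$, $Z_t$ is independent of $(Y_t(0),W_t)$ and has mean $\zeta(X_t)$. For a given $c\in(0,1]$, the unknown function $\zeta$ satisfies
$$(x-x')^\top\{\zeta(x)-\zeta(x')\}\ge c|x-x'|^2\quad\text{for all }x,x'\in\mathbb B.$$

For $d=1$, this says that the two proxies move in the same direction with the confounder. Unlike completeness, it can hold for binary proxies of a continuous confounder. Let $\sigma^2$ be the larger of the two regimes' values of
$$E\big[\{W_t-E(W_t\mid O_{<t})\}^\top\{Z_t-E(Z_t\mid O_{<t})\}\big].$$
This covariance of forecast errors is a feature of the observed law.

**Theorem 3 (Width of the identified set).** *Let $\gamma=(\alpha+\beta)/(2+\beta)$. There is a constant $C$, depending only on $(d,\alpha,\beta,L,c)$, for which (i) and (ii) hold.*

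*(i) If $\mathcal M$ imposes Condition 4, then $\operatorname{diam}\Theta_\kappa\le C\kappa^\gamma$.*

*(ii) If $\mathcal M$ imposes Conditions 4 and 5, then $\operatorname{diam}\Theta_\infty\le C(\sigma^2)^\gamma$. Moreover, $\sigma^2\le2\kappa$ whenever the true confounder satisfies Condition 3.*

*(iii) Let $\mathcal M$ impose Conditions 4 and 5 with $d=1$ and the $N\ge2$ donors of Example 1. For every $\kappa\in(0,1]$, there are observed laws with $\operatorname{diam}\Theta_\kappa\ge c'\kappa^\gamma$, where $c'>0$ does not depend on $\kappa$.*

The forecast recovers $X_t$ with root mean squared error $O(\kappa^{1/2})$. One might therefore expect a doubly robust formula to have bias $O(\kappa^{(\alpha+\beta)/2})$. Part (iii) rules this out for every method. With Lipschitz $m$ and $r$, the width is of order $\kappa^{2/3}$ rather than $\kappa$. The reason is that forecast errors need not have the same distribution in the two regimes, so their effects need not cancel.

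Part (ii) shows that with two proxies the same order of accuracy is obtained without assuming any entropy bound. It also applies to confounders of infinite entropy.

## 5 Inference about ATT without stationarity

We now drop Conditions 2–4. We read Condition 1 with a history containing $(Y_{t'}(0),D_{t'})$ for all $t'<t$, so that it does not refer to $T_0$. The process $(U_t)$ is arbitrary, and $T_0\in\{1,\dots,T-1\}$ may be any random variable. With $T_1=T-T_0$ and $\tau=T/T_1$, the target is
$$\theta_T=\frac1{T_1}\sum_{t>T_0}m(X_t).$$
Subtracting $\theta_T$ from the observed post-treatment mean of $Y_t$ gives the effect along the realized confounder path.

Let $\Phi$ be a known, twice continuously differentiable map from $\mathbb B$ to a separable Hilbert space $\mathcal H$. We scale it so that $\Phi$ and its first two derivatives have norms at most one. Examples are polynomial features and the feature maps of Gaussian or sufficiently smooth Sobolev kernels.

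**Condition 6.** For a given $M\ge1$, $E\{Y_t(0)\mid U_t\}=m(X_t)$ with $m(x)=\langle a,\Phi(x)\rangle$ and $\|a\|\le M$. Also, $\zeta(x)=\Gamma\Phi(x)$ for a linear map $\Gamma$ with Hilbert–Schmidt norm at most $M$.

Let $\hat W_t,\hat Z_t\in\mathbb B$ be any forecasts computed from the donors' past. Define
$$A_t=\Phi(\hat W_t)+\Phi'(\hat W_t)(W_t-\hat W_t),\qquad B_t=\Phi(\hat Z_t)+\Phi'(\hat Z_t)(Z_t-\hat Z_t).$$
Linear functions of $A_t$ and $B_t$ serve as time-varying bridge functions. They are correct up to the squared forecast errors
$$e_t^W=|X_t-\hat W_t|^2,\qquad e_t^Z=|\zeta(X_t)-\hat Z_t|^2.$$
Let $e^W$ and $e^Z$ be their averages over all $T$ periods. For $b\in\mathcal H$, define a weighted estimator and its imbalance,
$$\hat\theta(b)=\frac1T\sum_{t\le T_0}\langle b,B_t\rangle Y_t,\qquad \Delta(b)=\frac1T\sum_{t\le T_0}\langle b,B_t\rangle A_t-\frac1{T_1}\sum_{t>T_0}A_t.$$

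The error $e^W$ is not observed, because $W_t-\hat W_t$ mixes it with idiosyncratic noise. We bound it using $Z_t$. Fix $\delta\in(0,1)$, and put $\epsilon=\{2\log(10/\delta)/T\}^{1/2}$ and $\lambda=c/(2M^2)$. For a linear map $G:\mathcal H\to\mathbb R^d$, let
$$Q_t(G)=(W_t-\hat W_t)^\top\{Z_t-G\Phi(\hat W_t)\}-\lambda\big\{|Z_t-G\Phi(\hat W_t)|^2-|Z_t-\hat Z_t|^2\big\}.$$
Define
$$\hat e=\frac2c\Big\{\sup_{\|G\|_{\rm HS}\le M}\frac1T\sum_{t=1}^TQ_t(G)+10M\epsilon\Big\}_+,\qquad R(b)=M\|\Delta(b)\|+M(\|b\|+\tau)(24\epsilon+2\hat e).$$
Our interval is $\hat\theta(\hat b)\pm R(\hat b)$, where $\hat b$ minimizes $R$. Both optimizations are convex programs on the span of the observed features.

To describe its length, let $\Delta^*(b)$ be the imbalance with noise-free proxies. It is obtained from $\Delta(b)$ by replacing $A_t$ with $\Phi(X_t)$ and $B_t$ with $\Phi\{\zeta(X_t)\}$.

We also need a finite-sample counterpart of entropy. Take a countable dictionary of paths $(f_{it})_{t\le T}$ in $\mathbb B\times\mathbb B$, with weights $p_i>0$ summing to one. An entry may also be a forecasting rule based on the donors' past. With $s_t=(X_t,\zeta(X_t))$, the *description length* of the latent path is
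$$\Lambda=\inf_i\Big\{\log(1/p_i)+\sum_{t=1}^T|s_t-f_{it}|^2\Big\}.$$
The *aggregated forecast* $(\hat W_t,\hat Z_t)$ averages the $f_{it}$ with weights proportional to
$$p_i\exp\Big\{-\frac1{16}\sum_{t'<t}|(W_{t'},Z_{t'})-f_{it'}|^2\Big\}.$$

**Theorem 4 (Valid and adaptive inference).** *Under Conditions 1, 5 and 6, for any forecasts and any $T_0$, with probability at least $1-\delta$,*
$$|\hat\theta(\hat b)-\theta_T|\le R(\hat b)\le\inf_{b\in\mathcal H}\Big\{M\|\Delta^*(b)\|+C(\|b\|+\tau)(\epsilon+e^W+e^Z)\Big\},\tag{4}$$
*where $C$ depends only on $M$ and $c$. For the aggregated forecast, (4) holds with $\Lambda/T$ in place of $e^W+e^Z$, with probability at least $1-2\delta$.*

A poor dictionary or poor overlap lengthens the interval but does not affect its coverage. Suppose that $\tau$ is bounded and that $\|\Delta^*(b)\|=O(T^{-1/2})$ for some $b$ of bounded norm. We call this the *balance condition*. The length is then
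$$O(T^{-1/2}+\Lambda/T).$$
For finite-dimensional $\mathcal H$, such a $b$ exists whenever the smallest singular value of $T^{-1}\sum_{t\le T_0}\Phi(X_t)\Phi\{\zeta(X_t)\}^\top$ is bounded away from zero. In that case the two regimes need not overlap at all.

**Example 2.** Suppose that $E|s_t-s_{t'}|^2\le C|t-t'|/T$ whenever $t-t'$ is a multiple of a fixed seasonal period. This covers bounded Lipschitz functions of a seasonal term, a Lipschitz trend in $t/T$, and a random walk scaled by $T^{-1/2}$.

Within each season, hold the path constant on blocks of about $T^{1/2}$ periods, round it to a grid of mesh $T^{-1/4}$, and project it onto $\mathbb B\times\mathbb B$. Give each integer increment $k$ on the grid a weight proportional to $\exp(-\|k\|_1)$. The expected squared error and the expected code length are both $O(T^{1/2})$. Under the balance condition, the interval therefore has root-$T$ length, with no detrending and no bridge function.

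The last result concerns a particular case of this model. Let $W_t,Z_t,Y_t(0)\in\{-1,1\}$ be conditionally independent, with means $X_t$, $X_t$ and $X_t^3/2+\nu$, where $|\nu|\le1/2$. Let $Y_t(1)=0$ and $T_0=\lfloor T/2\rfloor$. Conditions 5 and 6 hold with $\Phi(x)=(1,x,x^2,x^3)/7$, $M=7$ and $c=1$.

For $0\le n\le T/2$, let $\mathcal F_n$ be the set of paths that cycle through $-1,-1/2,1/2,1$ before treatment, take any of these four values in the next $n$ periods, and then equal zero. These paths satisfy the balance condition. With the dictionary formed from $\mathcal F_n$ and equal weights, they have $\Lambda\le n\log4$.

**Theorem 5 (Optimality).**

*(i) There is a universal $c'>0$ such that, for every $n$ and every estimator $\hat\theta$, some path in $\mathcal F_n$ and some $\nu$ give*
$$\mathrm{pr}\{|\hat\theta-\theta_T|\ge c'(T^{-1/2}+n/T)\}\ge1/4.$$

*(ii) Suppose that $Z_t$ is not observed. Any interval with coverage at least $1-\delta$ on all paths has length at least $1/16$, with probability at least $1-2\delta-o(1)$, on the single path in $\mathcal F_0$.*

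Thus $\Lambda=O(T^{1/2})$ is the exact range in which description length guarantees root-$T$ inference without bridge functions.

## 6 Discussion

Under Condition 1, the time dimension of an SC study contributes exactly one covariate to identification, the forecast. Bridge functions are needed only for the confounding that this covariate leaves unexplained, and two proxies reveal how much is left.

The results have limits. If errors remain serially dependent given the confounder, a forecast may track them and Condition 1 fails. When that dependence has a known finite range, one can use suitably spaced periods instead. Sharpness in Theorems 1–3 refers to a model that allows feedback. If feedback is excluded, our identifying formulas and outer bounds remain valid, but the identified set may be smaller. Theorem 5 uses no feedback. Finally, the interval requires $M$ and $c$, and its constants are conservative. We have not studied it numerically.

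## Supplementary Materials

### S1 Standard results

We use the chain rules for entropy and mutual information, Fano's inequality and Pinsker's inequality. We also use the fact that, on standard Borel spaces, conditional mutual information is the supremum of its values over finite quantizations of either argument (Gray, 2011).

The following is a consequence of Theorem 3.5 of Pinelis (1994). If $(N_n)$ is a martingale in a separable Hilbert space, with $N_0=0$ and increments of norm at most $B$, then
$$\mathrm{pr}\Big(\max_{n\le T}\|N_n\|\ge x\Big)\le2\exp\{-x^2/(2TB^2)\}.\tag{S1}$$

### S2 Proofs

#### S2.1 Proof of Theorem 1

Fix a regime and omit its subscript. For a process satisfying Conditions 1 and 2, define
$$I^*=I(U_0;O_0\mid O_{<0})=E\,\mathrm{KL}\{K(\cdot\mid U_0)\,\|\,V_0\}.$$
Let $J_t=j(U_t)$ take finitely many values, and write $J_1^t=(J_1,\dots,J_t)$. The chain rule gives
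$$\mathsf H(J_1^t\mid O_{\le t})=\mathsf H(J_1^{t-1}\mid O_{<t})+\mathsf H(J_t\mid J_1^{t-1},O_{<t})-I(J_1^t;O_t\mid O_{<t}).$$
Summing over $t$,
$$\frac1n\sum_{t=1}^n\mathsf H(J_t\mid J_1^{t-1},O_{<t})=\frac1n\sum_{t=1}^nI(J_1^t;O_t\mid O_{<t})+\frac1n\mathsf H(J_1^n\mid O_{\le n}).\tag{S2}$$
By stationarity and martingale convergence, the left side tends to $\mathsf H(J_0\mid J_{<0},O_{<0})$. By data processing and Condition 1,
$$I(J_0;O_0\mid O_{<0})\le I(J_1^t;O_t\mid O_{<t})\le I(U_{\le t};O_t\mid O_{<t})=I^*.\tag{S3}$$

*Necessity.* The last term in (S2) is nonnegative. Using the lower bound in (S3) and taking the supremum over $j$ gives
$$I^*\le\mathsf h.\tag{S4}$$
Condition 1 also gives $E\{K(\cdot\mid U_0)\mid O_{<0}\}=V_0$. Since $V_0$ is a function of $O_{<0}$, the pair $(U_0,V_0)$ satisfies (2).

*Sufficiency: construction.* Let $(U,V)$ satisfy (2). Choose a measurable $g$ such that, for $\xi$ uniform on $[0,1]$, $g(v,\xi)$ has the distribution of $U$ given $V=v$. By (2),
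$$\int_0^1K\{\cdot\mid g(v,x)\}\,dx=v\quad\text{for almost every }v.\tag{S5}$$
Suppose first that the expected divergence in (2) is finite. Then $K\{\cdot\mid g(v,x)\}\ll v$ for almost every $(v,x)$. Let $\ell(o\mid v,x)$ be a jointly measurable version of its density.

Define a Markov chain with state $(O_{<t},\xi_t)$ as follows. Compute $V_t$ from $O_{<t}$ using the prescribed observed law, and set
$$U_t=g(V_t,\xi_t),\qquad O_t\sim K(\cdot\mid U_t),\qquad \xi_{t+1}=\int_0^{\xi_t}\ell(O_t\mid V_t,x)\,dx.\tag{S6}$$

Suppose that $O_{<t}$ has the prescribed law and that $\xi_t$ is uniform and independent of it. By (S5), $O_t$ has conditional distribution $V_t$ given $O_{<t}$, so $O_{\le t}$ also has the prescribed law. Given $O_{<t}$, the joint distribution of $(\xi_t,O_t)$ is $\ell(o\mid V_t,x)\,dx\,V_t(do)$. Hence $\xi_t$ has density $\ell(O_t\mid V_t,\cdot)$ given $O_{\le t}$. The update in (S6) is its conditional probability integral transform, so $\xi_{t+1}$ is uniform and independent of $O_{\le t}$.

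This distribution of the state is therefore invariant. Take the two-sided stationary version of the chain. It has the prescribed observed law and has $U_t\sim\pi$. Given $(\xi_{\le t},O_{<t})$, and hence given $(U_{\le t},O_{<t})$, the distribution of $O_t$ is $K(\cdot\mid U_t)$. In the post-treatment regime, we finally draw $Y_t(0)$ from its conditional distribution given $(U_t,D_t)$ under the full kernel. Conditions 1 and 2 then hold.

*Sufficiency: entropy.* We show that the last term in (S2) tends to zero for every $j$. Let $\varepsilon>0$. The variable $J_t$ is a finite-valued function of $(V_t,\xi_t)$. By martingale convergence, for $k$ a large power of two there is a function $\tilde J_t$ of $(V_t,\lceil k\xi_t\rceil)$, with the same range, such that $\mathrm{pr}(J_t\ne\tilde J_t)\le\varepsilon$.

Fix $O_{\le n}$. Then $V_1,\dots,V_n$ are fixed, and by (S6) each $\xi_t$ with $1\le t\le n$ is a nondecreasing function of $\xi_1$. The possible vectors $(\lceil k\xi_t\rceil)_{t=1}^n$ are thus ordered coordinatewise. Each is determined by the sum of its coordinates, so almost surely there are at most $nk$ of them. It follows that
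$$\mathsf H(J_1^n\mid O_{\le n})\le\log(nk)+n\,\mathsf H(J_0\mid\tilde J_0).$$
Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$ using Fano's inequality. This proves the claim.

The upper bound in (S3) now gives $\mathsf h\le I^*$. Since $(U_0,V_0)$ has the law of $(U,V)$, we have $I^*\le\kappa$, and Condition 3 holds.

If the expected divergence in (2) is infinite, then $\kappa=\infty$. In this case, replace the update of $\xi_{t+1}$ in (S6) by an independent uniform draw. The same distribution is invariant, and there is no entropy bound to check. ∎

#### S2.2 Proof of Theorem 2

(i) By (S4), $I^*=0$, so $V_t=K_s(\cdot\mid U_t)$ almost surely. Taking the marginal for $D_t$ gives $S_t=K_+(\cdot\mid U_t)$ in both regimes. In particular, $\mu(S_{t_-})=E\{m(U_{t_-})\mid S_{t_-}\}$.

If $m$ is a function of $K_+(\cdot\mid u)$, then $m(u)=\mu\{K_+(\cdot\mid u)\}$ almost everywhere under $\pi_-$, and hence under $\pi_+$. This gives (3). If $r$ is such a function, then
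$$\theta=E\{r(U_{t_-})m(U_{t_-})\}=E\{r(U_{t_-})\mu(S_{t_-})\}=E\{\mu(S_{t_+})\}.$$

(ii) Let $\mathcal P(v)$ be the polytope of probability vectors $\rho$ with $\sum_u\rho(u)K_+(\cdot\mid u)=v$. By Theorem 1, $\Theta_\kappa$ consists of the values $E(\rho_V^\top m)$ over measurable choices $\rho_v\in\mathcal P(v)$ whose cost
$$E\sum_u\rho_V(u)\,\mathrm{KL}\{K_+(\cdot\mid u)\,\|\,V\}$$
is at most $\kappa$. The cost is linear in $\rho$. It is a conditional mutual information, so it is at most the logarithm of the number of states.

If $h_v$ exists, then $\rho^\top m=\int h_v\,dv$ for all $\rho\in\mathcal P(v)$. This proves sufficiency.

If $h_v$ does not exist, there is a vector $w$ supported on $\mathcal U(v)$ with $\sum_uw(u)K_+(\cdot\mid u)=0$ and $w^\top m\ne0$. The first equation implies that $\sum_uw(u)=0$. By convexity, some member of $\mathcal P(v)$ is positive on all of $\mathcal U(v)$. Perturbing it along $w$ shows that $\rho^\top m$ is not constant on $\mathcal P(v)$.

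Suppose that this happens with positive probability. Measurable maximizers and minimizers of $\rho^\top m$ over $\mathcal P(v)$ then give different values of $\theta$. Mix each of them, with the same small positive weight, into a choice of cost at most $\kappa_0$. Both mixtures have cost at most $\kappa$, and their values of $\theta$ still differ. ∎

#### S2.3 Proof of Theorem 3

*Reduction of (i) and (ii).* Take a pair $(U,V)$ as in (2). Let $X=E(W\mid U)$ and $\bar x=E(X\mid V)$. Then $\bar x$ is the mean of $W$ under $V$, and is the same for all compatible triples. Pinsker's inequality gives $E|X-\bar x|^2\le2\kappa$.

Under Condition 5, the covariance of the forecast errors equals $E\operatorname{tr}\operatorname{cov}\{X,\zeta(X)\mid V\}$. Applying the monotonicity of $\zeta$ to two conditionally independent copies of $X$ shows that this is at least $cE|X-\bar x|^2$. By Pinsker's inequality for each proxy and Cauchy–Schwarz, it is at most $2\kappa$.

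It thus suffices to prove the following claim. If two compatible triples satisfy Condition 4 and have $E|X-\bar x|^2\le\omega$ in both regimes, then $|\theta-\tilde\theta|\lesssim\omega^\gamma$. A tilde marks the second triple. Since $|m|\le1$, we may assume that $0<\omega\le1$. Put
$$\eta=\omega^{1/(2+\beta)},\qquad\text{so that}\qquad\omega\eta^{-2}=\eta^\beta,\quad\omega^{1/2}\le\eta,\quad\eta^{\alpha+\beta}=\omega^\gamma.$$

Let $X$ and $\tilde X$ be the pre-treatment variables of the two triples, defined on one space with a common $V$. Expand a smooth function $g$ around $\bar x$. The constant terms agree, and the linear terms have conditional mean zero. Hence, for bounded $w$,
$$\big|E[w(V)\{g(X)-g(\tilde X)\}]\big|\le\omega\|w\|_\infty\|\nabla^2g\|_\infty.\tag{S7}$$
The same expansion after treatment, followed by a change of measure, gives
$$\big|E\{(rg)(X)\}-E\{(\tilde rg)(\tilde X)\}\big|\le\omega\|\nabla^2g\|_\infty.\tag{S8}$$
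Both triples reproduce the forecast of $Y$, so
$$E\{m(X)\mid V\}=E\{\tilde m(\tilde X)\mid V\}.\tag{S9}$$
Write $f_\eta$ for the convolution of $f$ with a smooth symmetric probability kernel, rescaled to have support in the ball of radius $\eta$.

*Step 1: the likelihood ratios are close.* Let $\chi=\{\operatorname{sign}(r-\tilde r)\}_\eta$. At a point where $|r-\tilde r|>2L\eta^\beta$, the sign is constant on the surrounding ball of radius $\eta$. Therefore
$$|r-\tilde r|\le\chi\,(r-\tilde r)+4L\eta^\beta.$$
Moreover,
$$E[\{\chi(r-\tilde r)\}(X)]=E\{(\chi r)(X)-(\chi\tilde r)(\tilde X)\}+E\{(\chi\tilde r)(\tilde X)-(\chi\tilde r)(X)\}.$$
The first term is $O(\omega\eta^{-2})$ by (S8). In the second, replace $\tilde r$ by $\tilde r_\eta$, at cost $O(\eta^\beta)$. Then apply (S7) to $\chi\tilde r_\eta$, whose Hessian is $O(\eta^{-2})$. This gives
$$E|r(X)-\tilde r(X)|\lesssim\eta^\beta.\tag{S10}$$

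*Step 2: the residuals are small.* Take $g=m_\eta$. Then $\|m-g\|_\infty\lesssim\eta^\alpha$ and $\omega\|\nabla^2g\|_\infty\lesssim\omega\eta^{\alpha-2}=\eta^{\alpha+\beta}$. Put $F=(m-g)(X)$, $\tilde F=(\tilde m-g)(\tilde X)$ and $\alpha'=\min(\alpha,1)$.

Both $m(X)$ and $\tilde m(\tilde X)$ are within $O(\omega^{\alpha'/2})$ in $L^2$ of their common conditional mean (S9). The variables $m(X)$ and $m(\tilde X)$ are within the same distance of each other. Thus
$$|F|\lesssim\eta^\alpha,\qquad\|\tilde F\|_2\lesssim\eta^\alpha+\omega^{\alpha'/2}.$$

*Step 3: comparison.* By (S8),
$$\theta-\tilde\theta=E\{r(X)F\}-E\{\tilde r(\tilde X)\tilde F\}+O(\eta^{\alpha+\beta}).$$
By (S10), replacing $r(X)$ with $\tilde r(X)$ costs $O(\eta^{\alpha+\beta})$. Next replace both $\tilde r(X)$ and $\tilde r(\tilde X)$ with $\tilde r(\bar x)$. By Cauchy–Schwarz, this costs
$$O\{\omega^{\beta/2}(\eta^\alpha+\omega^{\alpha'/2})\}=O(\eta^{\alpha+\beta}).$$
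For $\alpha\le1$, the last bound follows from $\omega^{1/2}\le\eta$. For $\alpha\in(1,2]$ and $\beta=1$, we also use $\omega=\eta^3\le\eta^{\alpha+1}$.

The remaining term is $E\{\tilde r(\bar x)(F-\tilde F)\}$. By (S9), it equals $-E[\tilde r(\bar x)\{g(X)-g(\tilde X)\}]$, which is $O(\eta^{\alpha+\beta})$ by (S7). This proves (i) and (ii).

*Proof of (iii).* We first show that any law for the forecast can occur. Represent it as the law of $v(\xi)$, with $\xi$ uniform. Let $(\xi_t)$ be an irrational rotation of $[0,1)$ with uniform start, and draw $O_t\sim v(\xi_t)$ independently given this path. The rotation has zero entropy. Applying (S4) with $\xi_t$ as the confounder gives $V_t=v(\xi_t)$.

Let $\psi$ be a nonzero smooth function supported in $(0,1)$, with $|\psi|\le1$, that is orthogonal to all polynomials of degree at most $N$. A multiple of the $(N+1)$th derivative of a bump function will do. Extend $\psi$ with period one. For $\eta$ the reciprocal of an integer, divide $[-1/2,1/2]$ into cells of length $\eta$, and put $\Psi(u)=\psi\{(u+1/2)/\eta\}$. Define
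$$m=c_1\eta^\alpha\Psi,\qquad p=c_1\eta^\beta,\qquad r_\pm=1\pm p\Psi.$$
Condition 4 holds for a small constant $c_1$. Let $Y_t(0)=\pm1$ have mean $m(U_t)$ and be conditionally independent of the donors. Condition 5 holds with $\zeta(x)=x$. Before treatment, let $U_t$ be an irrational rotation of $[-1/2,1/2)$, so that $\pi_-$ is uniform and $\mathsf h=0$.

For each sign, define a post-treatment pair $(U,V)$ as follows.

- With probability $1-p$, draw $U$ uniformly and set $V=K_+(\cdot\mid U)$.
- With probability $p$, draw a cell uniformly, and draw $U$ within it with density proportional to $1\pm\Psi$. Let $V$ be the donors' distribution given only the cell.

Then $U$ has density $r_\pm$, and the first relation in (2) holds. The probabilities $K_+(o\mid u)$ are polynomials in $u$ of degree at most $N$, so the law of $V$ does not depend on the sign. Within a cell, any two distributions $K_+(\cdot\mid u)$ have divergence $O(N\eta^2)$. By convexity, the expected divergence in (2) is $O(Np\eta^2)$. It is at most $\kappa$ for a suitable $\eta\asymp\kappa^{1/(2+\beta)}$.

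Choose an observed post-treatment process with this forecast law. By Theorem 1, $\Theta_\kappa$ contains both values
$$\int_{-1/2}^{1/2}m\,r_\pm\,du=\pm c_1^2\eta^{\alpha+\beta}\int_0^1\psi^2.$$
They differ by an amount of order $\kappa^\gamma$. ∎

#### S2.4 Proof of Theorem 4

Write $E_t$ for expectation given $U_{\le t}$ and all earlier untreated outcomes. The forecasts are fixed under $E_t$. We have $\|A_t\|,\|B_t\|\le3$ and $\lambda\le1/2$. Taylor's theorem gives
$$\|E_tA_t-\Phi(X_t)\|\le e_t^W/2,\qquad\|E_tB_t-\Phi\{\zeta(X_t)\}\|\le e_t^Z/2.\tag{S11}$$

Consider the following five sequences $\vartheta_t$, with bounds $B$ on their norms.

| | $\vartheta_t$ | $B$ |
|---|---|---|
| (a) | $B_t\{Y_t(0)-\langle a,A_t\rangle\}$ | $12M$ |
| (b) | $A_t$ | $3$ |
| (c) | $A_t\otimes B_t$ | $9$ |
| (d) | $(W_t-\hat W_t-2\lambda\hat Z_t)^\top Z_t$ | $3$ |
| (e) | $(2\lambda Z_t-W_t)\otimes\Phi(\hat W_t)$ | $2$ |

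By (S1) and a union bound, with probability at least $1-\delta$ all five satisfy
$$\max_{n\le T}\Big\|\frac1T\sum_{t\le n}(\vartheta_t-E_t\vartheta_t)\Big\|\le2B\epsilon.\tag{S12}$$
We work on this event in Steps 1–3. It covers every value of $T_0$ at once.

*Step 1: bounding the forecast error.* Expanding the squares shows that $Q_t(G)$ is the sum of sequence (d), the inner product of $G$ with sequence (e), and terms that are fixed under $E_t$. Hence, uniformly over $\|G\|_{\rm HS}\le M$,
$$\Big|\frac1T\sum_t\{Q_t(G)-E_tQ_t(G)\}\Big|\le6\epsilon+4M\epsilon\le10M\epsilon.$$
Put $z_t=\zeta(X_t)-G\Phi(\hat W_t)$. Conditional independence gives
$$E_tQ_t(G)=(X_t-\hat W_t)^\top z_t-\lambda|z_t|^2+\lambda e_t^Z.$$
For every $G$, this is at most $e_t^W/(4\lambda)+\lambda e_t^Z$.

For $G=\Gamma$, we have $z_t=\zeta(X_t)-\zeta(\hat W_t)$. The function $\zeta$ is $M$-Lipschitz by Condition 6. By Condition 5, $E_tQ_t(\Gamma)\ge(c-\lambda M^2)e_t^W=ce_t^W/2$. Therefore
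$$e^W\le\hat e\le\frac2c\Big(\frac{e^W}{4\lambda}+\lambda e^Z+20M\epsilon\Big).\tag{S13}$$

*Step 2: coverage.* For every $b$,
$$\hat\theta(b)-\theta_T=\langle a,\Delta(b)\rangle+\Big\langle b,\frac1T\sum_{t\le T_0}B_t(Y_t-\langle a,A_t\rangle)\Big\rangle+\Big\langle a,\frac1{T_1}\sum_{t>T_0}\{A_t-\Phi(X_t)\}\Big\rangle.$$
By conditional independence and (S11), the conditional mean of sequence (a) has norm at most $3Me_t^W/2$. By (S12), the second term is at most $M\|b\|(24\epsilon+3e^W/2)$ in absolute value.

A post-treatment sum is a difference of two partial sums, so sequence (b) gives
$$\Big\|\frac1{T_1}\sum_{t>T_0}\{A_t-\Phi(X_t)\}\Big\|\le\tau(12\epsilon+e^W/2).\tag{S14}$$
Together with $e^W\le\hat e$, these bounds give $|\hat\theta(b)-\theta_T|\le R(b)$ for all $b$, including $\hat b$.

*Step 3: length.* Conditional independence gives $E_t(A_t\otimes B_t)=E_tA_t\otimes E_tB_t$. By (S11), this is within $(3e_t^W+e_t^Z)/2$ of $\Phi(X_t)\otimes\Phi\{\zeta(X_t)\}$. Using sequence (c) and (S14),
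$$\|\Delta(b)-\Delta^*(b)\|\le\|b\|\{18\epsilon+(3e^W+e^Z)/2\}+\tau(12\epsilon+e^W/2).$$
Substituting this bound and (S13) into $R(\hat b)\le R(b)$ proves (4).

*Step 4: the aggregated forecast.* Put $P_t=(W_t,Z_t)$ and $\hat P_t=(\hat W_t,\hat Z_t)$, so that $E_tP_t=s_t$. The set $\mathbb B\times\mathbb B$ has squared diameter $8$, so $x\mapsto\exp(-|P_t-x|^2/16)$ is concave on it. Jensen's inequality and telescoping give the usual regret bound (Cesa-Bianchi and Lugosi, 2006, Section 3.3),
$$\sum_t|P_t-\hat P_t|^2\le\sum_t|P_t-f_{it}|^2+16\log(1/p_i)\quad\text{for every }i.$$
Expanding both squares around $s_t$ gives
$$\sum_t|s_t-\hat P_t|^2\le\sum_t|s_t-f_{it}|^2+16\log(1/p_i)+2\sum_t(P_t-s_t)^\top\{(\hat P_t-s_t)+(s_t-f_{it})\}.$$

For any $g_t$ that is fixed under $E_t$, Hoeffding's lemma gives $E_t\exp\{(P_t-s_t)^\top g_t/4\}\le\exp(|g_t|^2/16)$. By Markov's inequality, with probability at least $1-\delta'$,
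$$2\sum_t(P_t-s_t)^\top g_t\le\frac12\sum_t|g_t|^2+8\log(1/\delta').$$
Apply this to $g_t=\hat P_t-s_t$ with $\delta'=\delta/2$, and to each $g_t=s_t-f_{it}$ with $\delta'=p_i\delta/2$. After rearranging and taking the infimum over $i$, with probability at least $1-\delta$,
$$T(e^W+e^Z)\le48\Lambda+32\log(2/\delta).$$
Since also $e^W+e^Z\le8$, we have $e^W+e^Z\le48\Lambda/T+16\epsilon$. Substituting into (4) completes the proof. ∎

#### S2.5 Proof of Theorem 5

Let $\rho_+$ put mass $1/3$ at $1$ and mass $2/3$ at $-1/2$, and let $\rho_-$ be its reflection about zero. Both have mean zero and second moment $1/2$. Under $\rho_\pm$, $X^3$ has mean $\pm1/4$ and variance $9/32$.

(i) Suppose that $n\ge100$, and take $\nu=0$. Draw the $n$ free values independently from $\rho_+$, or independently from $\rho_-$. The distribution of $(W_t,Z_t)$ depends only on the first two moments of $X_t$. The two constructions therefore give the same law for the data.

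By Chebyshev's inequality, under $\rho_\pm$ we have $\pm\theta_T\ge n/(16T_1)$ with probability at least $1-18/n\ge0.82$. One of the events $\{\hat\theta\le0\}$ and $\{\hat\theta\ge0\}$ has probability at least $1/2$. Under one of the two constructions, the error is thus at least $n/(16T_1)$ with probability at least $0.32$. By averaging, the same holds for some fixed path in $\mathcal F_n$.

Next fix a path, and compare $\nu=c_2T^{-1/2}$ with $\nu=-c_2T^{-1/2}$. The two laws of the data have divergence $O(c_2^2)$. For small $c_2$, their total variation distance is at most $1/2$. Under one of them, the error is at least $c_2T^{-1/2}$ with probability at least $1/4$. Taking the larger of the two lower bounds proves (i). For $n<100$, the second bound alone suffices.

(ii) Take $\nu=0$; other values only shift $\theta_T$. Compare the path in $\mathcal F_0$, for which $\theta_T=0$, with the construction in which all post-treatment values are drawn independently from $\rho_+$. Without $Z_t$, these give the same law for the data. Under the second, $\theta_T\ge1/16$ with probability at least $1-18/T_1$. An interval valid on all paths must therefore contain both zero and a point of $[1/16,\infty)$, with probability at least $1-2\delta-18/T_1$. ∎
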